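# How Small a Rosenblatt Index Can Be Detected? Minimax Exponents for Smoothness at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Li and Zhang measure the conditional dependence of $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$ given $\mathbf z\in\mathbb R^r$ by an index $\rho$ of the Rosenblatt-transformed variables. If the transformations were known, every alternative with $n\rho\to\infty$ could be detected. We determine how much of this power survives when they are unknown. We assume a joint density on the unit cube that is bounded above and below, and conditional distribution functions that are Hölder of order $s\ge2$ in the conditioning variables. With $d=r+\max(p,q)-1$, the smallest uniformly detectable value of $\rho$ is $n^{-2\gamma+o(1)}$, where
$$\gamma=\min\left[\frac12,\ \max\left\{\frac{s}{s+d},\ \frac{(d+3)s+d+1}{(d+1)(2s+d)}\right\}\right].$$
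This has three consequences. (a) The rate $1/n$ is attainable if $s>\min\{d,(d+1)(d-2)/4\}$ and unattainable below this threshold. (b) For integer $s$, the condition $s>d/2$ of Cai, Li and Zhang suffices for the rate $1/n$ when $d\le4$. When $d\ge5$, every test loses a power of $n$ unless $s\ge d$. (c) For $p\ge q$, the loss persists when the law of $(\mathbf y,\mathbf z)$ is known.

*Key words: Conditional independence, minimax lower bound, Rosenblatt transformation.*

## 1 Introduction

Conditional independence cannot be tested without restricting the distribution of the data (Shah and Peters, 2020). Under smoothness restrictions, one approach removes the effect of the conditioning variables by the transformation of Rosenblatt (1952) and then tests for ordinary independence. Song (2009), Bergsma (2011) and Petersen and Hansen (2021) developed tests of this kind.

Cai, Li and Zhang (2021) built from the transformed variables an index $\rho$ that vanishes exactly under conditional independence. Let $d$ be the largest number of variables conditioned on in the transformation, and let $m$ be the order of smoothness. By their Theorem 6, the estimated index has the same null limit as if the transformation were known. The bandwidth condition of that theorem can be met exactly when $m>d/2$. For scalar variables, their Theorem 4 also gives power against alternatives that approach the null at rate $n^{-1/2}$ in a fixed direction.

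If the transformation were known, much more would hold. The test would detect all alternatives with $n\rho\to\infty$, uniformly and in every dimension. In this paper, we ask how far the power result can be improved towards that benchmark, by any test.

Existing theory does not answer this question. Neykov, Balakrishnan and Wasserman (2021) and Neykov et al. (2023) studied minimax rates in total variation and Wasserstein distance. They require the joint conditional law to be smooth, whereas here only the conditional marginals are. Song and Yuan (2026) studied the local power of a test based on a projected process. Robins et al. (2009) showed that root-$n$ inference on the expected conditional covariance needs smoothness at least $d/4$. The index $\rho$ behaves differently from that functional, because it applies rapidly varying functions to the unknown conditional distribution functions. We know of no published lower bound for detecting it beyond the parametric one.

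For bounded densities and smoothness $s\ge2$, our results are as follows. (a) We construct alternatives of constant strength that no test can detect, although their index is as large as $n^{-2\gamma-o(1)}$. For $d\ge5$ and integer $m$ with $d/2<m<d$, they satisfy the conditions of Cai, Li and Zhang, and $n\rho$ grows like a power of $n$. (b) We give two tests, the better of which attains the exponent $\gamma$ for all $p,q,r$ and $s$. (c) It follows that for $d\ge6$ the smoothness threshold for the rate $1/n$ is $d$, twice the value that suffices for the null limit.

Several ingredients come from elsewhere. The lower bound uses the second moment method (Ingster and Suslina, 2003) and the flatness of random sign polynomials (Salem and Zygmund, 1954). Hiding a signal in an oscillating function of an unknown direction is familiar from computational lower bounds (Song, Zadik and Bruna, 2021). Our first test maximizes over a confidence set, as in Berger and Boos (1994). Our second uses U-statistics at several resolutions, as in Neykov et al. (2023). Its combination of close pairs with a coarser scale is related to recent work on variance estimation (Dobriban et al., 2026; see also Aronow and Lopatto, 2026).

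Section 2 states the lower bound and the two tests. Section 3 gives extensions, Section 4 tabulates the exponent, and Section 5 discusses limitations. The proofs are in Section 6.

## 2 Methodology

Let $(\mathbf x,\mathbf y,\mathbf z)$ take values in $[0,1]^D$, where $D=p+q+r$, and put $d=r+\max(p,q)-1$. Let $\mathbf u,\mathbf v,\mathbf w$ be the vectors with respective coordinates
$$F(X_k\mid \mathbf z,X_1,\dots,X_{k-1}),\qquad F(Y_k\mid \mathbf z,Y_1,\dots,Y_{k-1}),\qquad F(Z_k\mid Z_1,\dots,Z_{k-1}),$$
where $F$ stands for the relevant conditional distribution function. Write $T=(\mathbf u,\mathbf v,\mathbf w)$. Its $j$th coordinate has the form $T_j=F_j(A_j\mid B_j)$, with $A_j$ scalar and $B_j$ of dimension at most $d$. Both $\mathbf u$ and $\mathbf v$ are uniform, and each is independent of $\mathbf z$.

For $t$ in a unit cube, regard $\varphi(t)=\exp(-\|t-\cdot\|_1)$ as an element of the reproducing kernel Hilbert space of this kernel. Put $\bar\varphi(t)=\varphi(t)-\int\varphi(t')dt'$. The multivariate index of Cai, Li and Zhang is
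$$\rho=E\left\{\langle\bar\varphi(\mathbf u_1),\bar\varphi(\mathbf u_2)\rangle\,\langle\bar\varphi(\mathbf v_1),\bar\varphi(\mathbf v_2)\rangle\,e^{-\|\mathbf w_1-\mathbf w_2\|_1}\right\},$$
where the subscripts mark independent copies.

Let $\Phi(T)=\bar\varphi(\mathbf u)\otimes\bar\varphi(\mathbf v)\otimes\varphi(\mathbf w)$. For a candidate $F'=(F'_1,\dots,F'_D)$, let $T'$ be the vector it produces. Let $\hat\rho(F')$ be the squared norm of the sample mean of $\Phi(T')$. This is the statistic of Cai, Li and Zhang with $F'$ in place of their kernel estimates.

**Proposition 1.** *We have $\rho=\|E\Phi(T)\|^2$. For every fixed $F'$,*
$$E\{\hat\rho(F')^{1/2}-\|E\Phi(T')\|\}^2\le C/n.$$

Thus $\rho\gg1/n$ is detectable when $F$ is known. For unknown $F$, we fix $s\ge2$ and $L>1$ and impose two conditions.

*Condition 1.* The joint density on $[0,1]^D$ lies between $1/L$ and $L$.

*Condition 2.* For all $j$ and $a$, the partial derivatives of $b\mapsto F_j(a\mid b)$ of order at most $\lceil s\rceil-1$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

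For $s=m$, these are uniform counterparts on the cube of Conditions $3'$ and $4'$ of Cai, Li and Zhang. Their conditions bound only the densities of the $B_j$, and also ask these densities to be smooth. The laws in our lower bound satisfy both sets of conditions.

Consider tests based on $n$ independent observations. Among the laws satisfying Conditions 1 and 2, take the largest type I error under $\mathbf x\perp\!\!\!\perp\mathbf y\mid\mathbf z$ and the largest type II error under $\rho\ge\varepsilon^2$. Let $\mathcal R_n(\varepsilon)$ be the infimum of their sum over all tests. Define
$$\gamma_1=\frac{s}{s+d},\qquad \gamma_2=\frac1{d+1}\left\{2+\frac{(s-1)(d-1)}{2s+d}\right\},\qquad \gamma=\min\{1/2,\max(\gamma_1,\gamma_2)\}.$$

### 2.1 A lower bound

**Theorem 1.** *Let $s\ge2$ and $L>1$.*

*(1) If $n^{1/2}\varepsilon_n\to0$, then $\mathcal R_n(\varepsilon_n)\to1$.*

*(2) If $\kappa>\gamma$, then $\mathcal R_n(n^{-\kappa})\to1$.*

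*Both statements remain true if every $B_j$ is required to be uniform. When $p\ge q$, one may also require $(\mathbf y,\mathbf z)$ to be uniform.*

To describe the construction, suppose that $p\ge q$. We let $Y_1$ depend on a rapidly oscillating function of the conditional rank of $X_p$. At frequency $K$ the index is at least of order $K^{-2}$. To see the dependence, a test must find observations whose conditional ranks differ by about $1/K$ or less.

We prevent this by giving the conditional distribution function random levels and gradients on a nested family of blocks. These parameters change the marginal density only in buffer zones, where the data cannot determine them. The dependence is placed outside the buffers. Many scales are used because a test could search over the few parameters of any single large block.

### 2.2 Two tests that attain the bound

Let $\mathcal F$ be the set of candidates $F'$ that satisfy Condition 2 and for which each $F_j'(\cdot\mid b)$ is a distribution function on $[0,1]$ with density in $[L^{-2},L^2]$. The true $F$ belongs to $\mathcal F$. Section 6.1 gives an estimator $\hat F\in\mathcal F$ such that, with probability tending to one,
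$$\|\hat F-F\|_\infty\le\delta:=C_0(\log n/n)^{s/(2s+d)}.\tag{1}$$

The first test rejects if
$$\sup\{\hat\rho(F'):F'\in\mathcal F,\ \|F'-\hat F\|_\infty\le\delta\}>\varepsilon_n^2/4.$$

**Theorem 2.** *Suppose that Conditions 1 and 2 hold with $s\ge2$. Let $e_{1n}$ equal $n^{-\gamma_1}$ if $s<d$, $n^{-1/2}\log n$ if $s=d$, and $n^{-1/2}$ if $s>d$. If $\varepsilon_n/e_{1n}\to\infty$, both errors of the first test tend to zero uniformly, so $\mathcal R_n(\varepsilon_n)\to0$.*

The second test computes $\hat F$ from half of the sample and everything else from the other half. Choose powers of two
$$R\asymp\delta^{-(1-1/s)},\qquad k_0\asymp\delta^{-1},\qquad k_1\asymp n^{\min(1/2,\gamma_2)}.$$
For large $n$ we have $R\le k_0\le k_1$. Let $k$ run over the powers of two from $k_0$ to $k_1$.

1. Form $\varphi(\hat{\mathbf u})\otimes\bar\varphi(\hat{\mathbf v})\otimes\varphi(\hat{\mathbf w})$ if $T_j$ is a coordinate of $\mathbf u$ or $\mathbf w$, and $\bar\varphi(\hat{\mathbf u})\otimes\varphi(\hat{\mathbf v})\otimes\varphi(\hat{\mathbf w})$ otherwise. Delete the factor belonging to coordinate $j$ and call the result $\Psi_j$.

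2. Partition the range of $(A_j,B_j)$ into cells. Two points $(a,b)$ share a cell if they share a dyadic interval of length $1/k$ for $a$, one of length $1/k$ for $\hat F_j(a\mid b)$, and a dyadic cube of side $R/k$ for $b$.

3. Let $V_{jk}$ be the average over pairs of observations $i\ne i'$ of
$$\langle\Psi_{ji},\Psi_{ji'}\rangle\sum_{\text{cells }Q}\frac{\mathbb 1\{(A_{ji},B_{ji})\in Q,\ (A_{ji'},B_{ji'})\in Q\}}{\operatorname{vol}(Q)}.$$
Cells of volume zero are ignored.

4. Put $N_k=k^{d+1}R^{1-d}$ and $\delta_k=\delta+N_k^{1/4}n^{-1/2}\log n$. Reject if $\hat\rho(\hat F)>\varepsilon_n^2/4$, or if $V_{jk}>C_1\delta_k^2$ for some $j$ and $k$.

**Theorem 3.** *Suppose that Conditions 1 and 2 hold with $s\ge2$, and let $C_1$ be large enough. Put $e_{2n}=n^{-1/2}+n^{-\gamma_2}(\log n)^{d+2}$. If $\varepsilon_n/e_{2n}\to\infty$, both errors of the second test tend to zero uniformly, so $\mathcal R_n(\varepsilon_n)\to0$.*

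The difference $\gamma_1-1/2$ has the sign of $s-d$, and $\gamma_2-1/2$ has the sign of $4s-(d+1)(d-2)$. Theorems 1–3 therefore combine to give the main result.

**Theorem 4.** *Under Conditions 1 and 2 with $s\ge2$, the risk $\mathcal R_n(n^{-\kappa})$ tends to $0$ for $\kappa<\gamma$ and to $1$ for $\kappa>\gamma$. Let*
$$s_*=\min\{d,\ (d+1)(d-2)/4\}.$$
*If $s>s_*$, the detection boundary for $\rho$ is of exact order $1/n$. If $s=s_*$, it is $1/n$ up to a power of $\log n$. If $s<s_*$, then $\gamma<1/2$.*

We have $s_*\le1$ for $d\le3$, $s_*=5/2$ for $d=4$, $s_*=9/2$ for $d=5$, and $s_*=d$ for $d\ge6$. So for $d\le4$, every integer $m\ge2$ with $m>d/2$ exceeds $s_*$. For $d\ge5$, every integer $m<d$ is below it.

## 3 Extensions

### 3.1 A known marginal, and no conditioning vector

If the law of $(\mathbf y,\mathbf z)$ is known, resampling $\mathbf y$ gives tests of exact level. If $\mathbf z$ is absent, permutations do. The exponent is the same in both cases, so the loss of power does not come from controlling the level.

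**Theorem 5.** *Theorem 4 remains true (1) if $p\ge q$ and the test is given the law of $(\mathbf y,\mathbf z)$, and (2) for testing $\mathbf x\perp\!\!\!\perp\mathbf y$, with $r=0$ and $d=\max(p,q)-1\ge1$.*

### 3.2 Estimating the index

For scalar variables, Cai, Li and Zhang estimate $\rho$ at rate $n^{-1/2}$. The lower bound limits the uniform extension of this result to vectors.

**Theorem 6.** *Let $s\ge2$ and $\kappa>\gamma$. Every estimator $\tilde\rho$ satisfies*
$$\liminf_{n\to\infty}\ \sup\ \Pr(|\tilde\rho-\rho|\ge n^{-2\kappa}/2)\ge1/2,$$
*where the supremum is over the laws satisfying Conditions 1 and 2. In particular, no estimator is uniformly root-$n$ consistent if $d\ge20$ and $2\le s<d/3$.*

## 4 Numerical Values

Table 1 evaluates the formula for $\gamma$. A star marks the cases in which $s>d/2$, as Cai, Li and Zhang require, and yet no test attains the rate $1/n$.

**Table 1.** The exponent $\gamma$.

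| | $d=3$ | $d=4$ | $d=5$ | $d=6$ | $d=7$ | $d=8$ | $d=10$ |
|---|---|---|---|---|---|---|---|
| $s=2$ | 0.500 | 0.475 | 0.407 | 0.357 | 0.318 | 0.287 | 0.240 |
| $s=4$ | 0.500 | 0.500 | 0.487\* | 0.439\* | 0.400\* | 0.368 | 0.318 |
| $s=6$ | 0.500 | 0.500 | 0.500 | 0.500 | 0.462\* | 0.429\* | 0.375\* |
| $s=8$ | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 | 0.444\* |

## 5 Discussions

An estimated Rosenblatt transformation can be accurate enough to leave the null limit unchanged while no test matches the power available with the true transformation. This does not contradict Cai, Li and Zhang, whose power result concerns fixed alternatives and fixed local directions. It shows how far that result can be made uniform.

When $s<s_*$, we determine the exponent but not the factor $n^{o(1)}$. Our tests use $s$, $L$ and the bounds on the joint density, and they are not distribution free. The first is not meant for computation. We make no claim for $s<2$, and we do not claim that the original statistic attains the boundary.

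## 6 Technical Proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or on the law of the data, and $n$ is large. We will use
$$\gamma_1<\frac{2s}{2s+d},\qquad \min(1/2,\gamma_2)<\frac{2s}{2s+d}.\tag{2}$$
The first inequality is clear. For $d\le3$ the right side is at least $4/7$. For $d\ge4$ it exceeds $\gamma_2$ by $\{s(d-1)-(d+1)\}/\{(d+1)(2s+d)\}>0$.

### 6.1 Proof of Proposition 1 and preliminaries

Expanding $\|E\Phi(T)\|^2$ with two independent copies gives $\rho$. Since $\Phi$ is bounded, its sample mean has mean squared error at most $C/n$. The triangle inequality completes the proof. $\square$

*The function space.* The Hilbert space $\mathcal H_1$ of the kernel $e^{-|a-a'|}$ on $[0,1]$ is the Sobolev space, with norm equivalent to $\{f(0)^2+\int f'^2\}^{1/2}$. Let $\mathcal H=\mathcal H_1^{\otimes D}$. For $f\in\mathcal H$, the function $f^\circ(t)=\langle f,\Phi(t)\rangle$ is $f$ centered in $\mathbf u$ and in $\mathbf v$, and $\|f^\circ\|\le C\|f\|$. Hence
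$$\rho^{1/2}=\sup_{\|f\|\le1}Ef^\circ(T).\tag{3}$$

Fixing coordinate $j$ turns $f$ into an absolutely continuous map $f_j:[0,1]\to\mathcal H_1^{\otimes(D-1)}$. Put $g_j=C\|f_j'\|$, and define $g_{ij}$ in the same way from the mixed derivative in coordinates $i$ and $j$. Both have $L_2$ norm at most $C\|f\|$.

Point evaluations are uniformly bounded. So an increment of $f$ in coordinate $j$ is at most the integral of $g_j$ over the interval concerned. Likewise, a mixed second difference is at most the integral of $g_{ij}$ over the rectangle concerned. Write $I_\epsilon g(a)=\int_{a-\epsilon}^{a+\epsilon}g$, with $g$ extended by zero. Then
$$|f(t)-f(t')|\le\sum_jI_\epsilon g_j(t_j)\ \text{ if }\|t-t'\|_\infty\le\epsilon,\qquad \|I_\epsilon g_j\|_2\le C\epsilon\|f\|.\tag{4}$$

*The bias under the null.* Suppose that $F'\in\mathcal F$ and $\|F'-F\|_\infty\le2\delta$. Since $\mathbf u$ and $\mathbf v$ are each uniform given $\mathbf z$, (4) gives
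$$\|E\{\bar\varphi(\mathbf u')\mid\mathbf z\}\|\le C\delta,\qquad\|E\{\bar\varphi(\mathbf v')\mid\mathbf z\}\|\le C\delta.\tag{5}$$
Under the null, the conditional mean of $\Phi(T')$ given $\mathbf z$ factorizes. Therefore
$$\|E\Phi(T')\|\le C\delta^2.\tag{6}$$

*The estimator in (1).* This is the usual uniform regression bound (Stone, 1982). For each $a$ on a grid of step $1/n$, regress $\mathbb 1(A_j\le a)$ on $B_j$ by least squares. Use polynomials of degree $\lceil s\rceil-1$ on cubes of side about $(\log n/n)^{1/(2s+d)}$.

By Condition 1 and Bernstein's inequality, all rescaled Gram matrices are uniformly nondegenerate with probability tending to one. The bias is then of order $(\log n/n)^{s/(2s+d)}$. Hoeffding's inequality and a union bound over cubes and grid points give the same order for the random error. The bound extends from the grid because $F_j$ is Lipschitz in $a$. Finally, replace the estimate by its nearest point in a finite $1/n$-net of $\mathcal F$.

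### 6.2 Proof of Theorem 1

The density $1+t\cos(2\pi x_1)\cos(2\pi y_1)$ has $F_j(a\mid b)=a$ for all $j$. It has $\rho\ge ct^2$ by (3), and its $\chi^2$ divergence from the uniform law is $t^2/4$. This proves part (1), and also part (2) when $\gamma=1/2$.

Now let $\gamma<1/2$, so that $s<d$ and $\gamma=\max(\gamma_1,\gamma_2)$. By symmetry assume $p\ge q$. Write $a$ for the value of $X_p$, and $b\in[0,1]^d$ for that of $(\mathbf z,X_1,\dots,X_{p-1})$.

**Step 1: scales and blocks.** By (2), we can choose $\kappa_0$ with $\gamma<\kappa_0<\min\{\kappa,2s/(2s+d)\}$. For $\eta>0$ put
$$\ell=n^{-\kappa_0/s},\quad h=n^{-(1+2\eta)/(2s+d)},\quad K=\lceil n^\eta\ell^{-s}\rceil,\quad \tau(t)=n^\eta\max(t^s,nt^{d+2s}).$$
We have $h^s\le h^2\le\ell$. Fix $\eta$ so small that $h/\ell$ is a positive power of $n$, $K=o(n^\kappa)$, $\tau(\ell)=n^\eta\ell^s\le\ell$, $\tau(h)=n^{-\eta}$, and
$$\lambda:=n\tau(\ell)\ell^d\le n^{-\eta},\qquad \Lambda:=n^2\ell^{s(d+1)}h^{-(s-1)(d-1)}\le n^{-\eta}.\tag{7}$$
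The first inequality in (7) is possible because $\kappa_0>\gamma_1$, and the second because $\kappa_0>\gamma_2$.

Fix an integer $J\ge2\{(s-1)d+1\}/\eta$. For $0\le j\le J$ put $\ell_j=\ell(h/\ell)^{j/J}$ and $\tau_j=\tau(\ell_j)$.

A *block* $Q$ of level $j$ is the product of an $a$-interval of length $\tau_j$ and a $b$-cube of side $\ell_j$. Let $(a_Q,b_Q)$ be its center. Its *core* is the concentric box with all sides halved. Its *buffer* is the part of $Q$ where $|a-a_Q|>\tau_j/4$.

Pack $[1/4,3/4]\times[0,1]^d$ with a grid of as many disjoint level $J$ blocks as fit. Pack the core of each level $j$ block with level $j-1$ blocks in the same way. All buffers, of all levels, are then disjoint. The ratios $\ell_j/\ell_{j-1}$ and $\tau_j/\tau_{j-1}$ tend to infinity and $J$ is fixed, so the level 0 blocks have total volume at least $c$. Their number is at most $(\tau_0\ell^d)^{-1}\le n^2$.

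**Step 2: the laws.** We use three cutoff functions with values in $[0,1]$:

- $\psi$ is the trapezoid equal to 1 on $[-1/4,1/4]$ and to 0 outside $(-1/2,1/2)$;
- $\chi$ is smooth, equals 1 on $[-1/4,1/4]^d$, and is supported in $(-1/2,1/2)^d$;
- $\zeta$ is smooth, equals 1 on $[-1/8,1/8]^{1+d}$, and is supported in $(-1/4,1/4)^{1+d}$.

Give each block a parameter $\theta_Q=(\alpha_Q,\xi_Q)\in[-1,1]\times[-1,1]^d$. For a small constant $c_0>0$, define
$$F_\theta(a\mid b)=a+c_0b_1\psi(a-\tfrac12)+c_0\sum_{j=0}^J\sum_{Q\text{ of level }j}\ell_j^s\,\psi\Big(\frac{a-a_Q}{\tau_j}\Big)\chi\Big(\frac{b-b_Q}{\ell_j}\Big)\Big(\alpha_Q+\xi_Q\cdot\frac{b-b_Q}{\ell_j}\Big).$$
For fixed $a$, each level is a sum of disjointly supported bumps of height $O(c_0\ell_j^s)$ and width $\ell_j$. So Condition 2 holds if $c_0$ is small.

Let $f_\theta=\partial_aF_\theta$. On the buffer of a level $j$ block $Q$ we have $f_\theta=1+\theta_Q\cdot\nu_Q$. Here $\nu_Q$ is a fixed vector function supported on that buffer, and the definition of $\tau$ gives
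$$\int\nu_Q=0,\qquad|\nu_Q|\le C\ell_j^s/\tau_j\le Cn^{-\eta},\qquad n\int|\nu_Q|^2\le Cn\ell_j^{d+2s}/\tau_j\le Cn^{-\eta}.\tag{8}$$
Outside the buffers, $f_\theta$ does not depend on $\theta$.

On the core of a level 0 block $Q$, we have $f_\theta=1$ and $F_\theta$ is affine. Let $Q_j$ be the level $j$ block containing $Q$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. On this core,
$$G:=\nabla_bF_\theta=c_0\Big(\mathbf e_1+\sum_j\ell_j^{s-1}\xi_{Q_j}\Big)=c_0\mathbf e_1+o(1).\tag{9}$$

Fix an integer $M\ge10/\eta$. Let $\beta\ne0$ be smooth and supported in $(0,1)$, with $|\beta|\le1$ and $\int t^i\beta(t)dt=0$ for $0\le i<M$. For $\sigma\in\{-1,1\}^K$ put
$$c_\sigma(u)=\sum_{i=0}^{K-1}\sigma_i\beta(Ku-i).$$
Suppose that $g$ is smooth and supported in $[-C,C]$, with $|g^{(M)}|\le C$. Taylor expansion of $g$ on each bump of $c_\sigma$ gives, for all $u$ and $\sigma$,
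$$\Big|\int g(t)c_\sigma(u+et)\,dt\Big|\le C(K|e|)^{-M}\le Cn^{-10}\qquad\text{if }|e|\ge c_0\ell^s.\tag{10}$$

Let $\zeta_Q(a,b)=\zeta\{(a-a_Q)/\tau_0,(b-b_Q)/\ell\}$, and put
$$\Delta(a,b)=c_0\sum_{Q\text{ of level }0}\zeta_Q(a,b)\,c_\sigma\{F_\theta(a\mid b)\},\qquad\bar\Delta(b)=\int\Delta(a,b)\,da.$$
By (10) with $e=\tau_0$, we have $|\bar\Delta|\le Cn^{-10}$. The null and alternative densities on $[0,1]^D$ are, respectively,
$$f_\theta(a\mid b)\qquad\text{and}\qquad f_\theta(a\mid b)\big[1+\{\Delta(a,b)-\bar\Delta(b)\}\cos(2\pi y_1)\big].$$
Since $f_\theta=1$ wherever $\Delta\ne0$, we have $\int(\Delta-\bar\Delta)f_\theta\,da=0$. Under both laws, therefore, $(\mathbf x,\mathbf z)$ has density $f_\theta$, while $(\mathbf y,\mathbf z)$ and all the $B_j$ are uniform. Conditions 1 and 2 hold for small $c_0$.

Take $f=c_\sigma(u_p)\cos(2\pi v_1)$. Then $f^\circ=f$ and $\|f\|\le CK$. Under the alternative,
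$$Ef(T)=\frac{c_0}2\sum_Q\int\zeta_Q\,c_\sigma^2(F_\theta)\ge c,$$
because $c_\sigma^2$ has period $1/K=o(\tau_0)$ on $[0,1]$ and a fixed positive mean. By (3), $\rho^{1/2}\ge c/K\ge n^{-\kappa}$.

**Step 3: reduction to a second moment.** Draw the $\theta_Q$ independently from a fixed smooth density supported in $(-1,1)^{1+d}$. Call $\sigma$ *flat* if
$$\Big|\sum_{i\in I}\sigma_ie^{\sqrt{-1}\,i\omega}\Big|^2\le C_2|I|\log n$$
for all real $\omega$ and all intervals $I\subset\{0,\dots,K-1\}$. For large $C_2$, uniform random signs are flat with probability tending to one. This follows from Hoeffding's inequality and a union bound over $I$ and over a grid of step $K^{-2}$ for $\omega\in[0,2\pi]$. Draw $\sigma$ uniformly from the flat sequences, independently of $\theta$.

It suffices to show that the null and alternative mixtures have total variation distance $o(1)$. We may drop $\bar\Delta$, at a cost of $O(n^{-9})$. We may also use a Poisson sample size with mean $2n$, since it is at least $n$ with probability tending to one.

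Let $\mathcal D$ record the positions $(a,b)$ of the observations in the buffers. The law of $(\theta,\mathcal D)$ is the same under both hypotheses. Given $\mathcal D$, the $\theta_Q$ are independent. The likelihood of $\theta_Q$ is $\prod(1+\theta_Q\cdot\nu_Q)$, where the product is over the points in its buffer.

By (8), the sums $\sum\nu_Q$ and $\sum|\nu_Q|^2$ over these points have means, variances and summands of order $n^{-\eta}$, given $\theta$. By Bernstein's inequality for Poisson sums, both have norm at most 1 for every $Q$, except with probability $Cn^2\exp(-cn^\eta)$.

Fix $\mathcal D$ in this event. Each likelihood is then bounded below on $[-1,1]^{1+d}$. It is bounded above on bounded subsets of $\mathbb C^{1+d}$, because $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$. By Cauchy's estimates, every posterior density and its derivatives up to order $M$ are bounded by $C$. All expectations below are conditional on $\mathcal D$, and all bounds are uniform over this event.

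Given $\mathcal D$, the hypotheses differ only through the observations in the level 0 cores. Under the null, these form a homogeneous Poisson process whose law does not involve $\theta$. Let $(\theta',\sigma')$ be a conditionally independent copy of $(\theta,\sigma)$, with corresponding function $\Delta'$. The second moment of the mixture likelihood ratio is
$$E\exp\Big(\sum_{Q\text{ of level }0}S_Q\Big),\qquad S_Q=n\int_Q\Delta\Delta',\qquad|S_Q|\le\lambda.\tag{11}$$
We show that this moment is at most $1+o(1)$.

**Step 4: one block of level 0.** Let $\mathcal A_j$ be generated by $\sigma$, $\sigma'$ and both copies of the parameters of all levels above $j$. On the core of $Q$, the parameter $\alpha_Q$ shifts $F_\theta$ by $c_0\ell^s\alpha_Q$. Averaging over it and using (10) gives
$$|E(S_Q\mid\mathcal A_0)|\le Cn^{-10}.\tag{12}$$

Let $G$ and $G'$ be the gradients (9) of the two copies. Call $Q$ *aligned* if
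$$|G_i'-G_iG_1'/G_1|\le\ell^{s-1}\qquad\text{for }i=2,\dots,d.$$
Suppose this fails for some $i$. In the direction $\mathbf e_i-(G_i/G_1)\mathbf e_1$, the function $F_\theta$ is constant on the core, while $F_{\theta'}$ has slope exceeding $\ell^{s-1}$ in absolute value. Also, $\zeta_Q^2$ is smooth at scale $\ell$ in this direction. Integrating first along it and using (10) gives
$$|S_Q|\le Cn^{-10}\quad\text{if $Q$ is not aligned}.\tag{13}$$

Now fix $j$, and fix everything except $\theta'_{Q_j}=(\alpha',\xi')$. Alignment does not involve $\alpha'$ or the signs. Given $\xi_1'$, it confines each other coordinate of $\xi'$ to an interval of length $C(\ell/\ell_j)^{s-1}$. Thus
$$\operatorname{vol}\{\xi'\in[-1,1]^d:Q\text{ is aligned}\}\le C(\ell/\ell_j)^{(s-1)(d-1)}.\tag{14}$$

For fixed $\xi'$, use $F_{\theta'}-c_0\ell_j^s\alpha'$ as an integration variable in place of $b_1$. By (9) and $\tau_0\le\ell$,
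$$S_Q=\lambda\int c_{\sigma'}(u+c_0\ell_j^s\alpha')\,\mu(u)\,du.$$
Here $\mu$ does not depend on $\alpha'$ or $\sigma'$, is bounded by $C/\ell$, and is supported in an interval of length $C\ell$.

Since $\ell_j^s\le\ell$, only $CK\ell$ consecutive bumps of $c_{\sigma'}$ contribute as $\alpha'$ ranges over $[-1,1]$. By flatness, the Fourier transform of their sum has squared modulus at most $C(\ell/K)\log n$. As $\int\mu^2\le C/\ell$, Plancherel's theorem gives
$$\int_{-1}^1S_Q^2\,d\alpha'\le\frac{C\lambda^2\log n}{K\ell_j^s}\le C\lambda^2(\ell/\ell_j)^s.$$
The posterior density of $(\alpha',\xi')$ is bounded. Combining the last display with (13) and (14), we obtain for flat $\sigma'$
$$E(S_Q^2\mid\mathcal A_j)\le C\lambda^2(\ell/\ell_j)^{(s-1)d+1}+Cn^{-20}.\tag{15}$$

We also need a bound averaged over signs. The same change of variable for the first copy gives $S_Q=\lambda\int c_\sigma\tilde\mu$, where $\tilde\mu$ has the same bounds as $\mu$ and does not depend on $\sigma$. So $S_Q$ is linear in $\sigma$, with at most $CK\ell$ nonzero coefficients, each bounded by $C\lambda/(K\ell)$.

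Let $E_\sigma$ denote the average over *all* sign sequences. Then $E_\sigma S_Q^2\le C\lambda^2/(K\ell)$. By (13), and (14) with $j=J$, every $\sigma'$ satisfies
$$E_\sigma E(S_Q^2\mid\sigma,\sigma')\le\frac{C\lambda^2}{K\ell}(\ell/h)^{(s-1)(d-1)}+Cn^{-20}.\tag{16}$$

**Step 5: combining the blocks.** Fix flat $\sigma$ and $\sigma'$. Given $\mathcal A_0$, the $S_Q$ are independent. Since $e^x\le1+x+x^2$ for $|x|\le1$, (12) yields
$$E\Big\{\exp\Big(\sum S_Q\Big)\,\Big|\,\sigma,\sigma'\Big\}\le\{1+o(1)\}\,E\Big\{\prod(1+S_Q^2)\,\Big|\,\sigma,\sigma'\Big\}.\tag{17}$$

For a block $P$ of level $j$, define $\Upsilon_P\ge0$ by
$$1+\Upsilon_P=E\Big\{\prod_{Q\subset P}(1+S_Q^2)\,\Big|\,\mathcal A_j\Big\},$$
where $Q$ ranges over level 0 blocks. We claim that
$$\Upsilon_P\le2^j\sum_{Q\subset P}E(S_Q^2\mid\mathcal A_j).\tag{18}$$
This is an equality for $j=0$. Assume it at level $j$. Let $P$ have level $j+1$, and let $P'$ range over the level $j$ blocks inside it. Put
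$$\Gamma(t)=\lambda^2\,\frac{\tau(t)t^d}{\tau_0\ell^d}\,(\ell/t)^{(s-1)d+1}.$$
Since $\ell_{j+1}/\ell_j\le n^{1/J}$, (15) and the choice of $J$ give
$$\sum_{P'}\Upsilon_{P'}\le Cn^{\eta/2}\Gamma(\ell_{j+1})+o(1).$$

The function $\log\Gamma$ is convex in $\log t$. At the endpoints, $\Gamma(\ell)=\lambda^2$ and $\Gamma(h)=\Lambda\ell h^{d-s}\le\Lambda$. By (7), $\Gamma\le n^{-\eta}$ on $[\ell,h]$. Hence $\sum_{P'}\Upsilon_{P'}\le1$ for all values of the higher level parameters. Conditional independence now gives
$$\Upsilon_P=E\Big\{\prod_{P'}(1+\Upsilon_{P'})-1\,\Big|\,\mathcal A_{j+1}\Big\}\le2\sum_{P'}E(\Upsilon_{P'}\mid\mathcal A_{j+1}),$$
which proves (18).

Given the signs, the blocks of level $J$ are independent. So the right side of (17) is at most $\{1+o(1)\}\exp(\sigma^{\mathsf T}\Sigma\sigma)$, where
$$\sigma^{\mathsf T}\Sigma\sigma=2^J\sum_QE(S_Q^2\mid\sigma,\sigma').$$
The matrix $\Sigma$ is positive semidefinite and depends only on $\sigma'$ and $\mathcal D$. By (16),
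$$\operatorname{tr}\Sigma\le\frac{C\lambda^2}{\tau_0\ell^d\,K\ell}(\ell/h)^{(s-1)(d-1)}+o(1)\le C\Lambda+o(1)\to0,$$
uniformly in $\sigma'$. For a standard normal vector $\mathbf g$, the inequality $\cosh x\le e^{x^2/2}$ gives
$$E_\sigma e^{\sigma^{\mathsf T}\Sigma\sigma}=E_{\mathbf g}E_\sigma e^{\sqrt2\,\mathbf g^{\mathsf T}\Sigma^{1/2}\sigma}\le E_{\mathbf g}e^{\mathbf g^{\mathsf T}\Sigma\mathbf g}=\det(I-2\Sigma)^{-1/2}\to1.$$
Restricting $\sigma$ to flat sequences multiplies this bound by $1+o(1)$. Thus the second moment (11) is at most $1+o(1)$, and the total variation distance tends to zero. $\square$

### 6.3 Proof of Theorem 2

We use the following consequence of Theorem 5.11 of van de Geer (2000). Let $\mathcal G$ be a uniformly bounded class whose $L_2(P)$ bracketing entropy is at most $C\epsilon^{-\vartheta}$. Then $\sup_{g\in\mathcal G}|P_ng-Pg|$ is $O_p(n^{-1/2})$ if $\vartheta<2$, $O_p(n^{-1/2}\log n)$ if $\vartheta=2$, and $O_p(n^{-1/\vartheta})$ if $\vartheta>2$. The bounds are uniform over all $P$ with the same constants. We verify the hypothesis, with $\vartheta=1+d/s$, for
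$$\mathcal G=\{f(T'):\|f\|\le1,\ F'\in\mathcal F\}.$$

First, $\mathcal F$ has entropy at most $C\epsilon^{-1-d/s}$ in the uniform norm. Its members are Lipschitz in $a$, so it is enough to approximate them at $C/\epsilon$ values of $a$. Each slice lies in a Hölder ball, which has entropy at most $C\epsilon^{-d/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

Second, the unit ball of $\mathcal H$ has entropy at most $C\epsilon^{-1}\log^C(1/\epsilon)$ in the uniform norm. Indeed, under the equivalent norm, the constant and the integrated Haar functions form an orthonormal basis of $\mathcal H_1$. Group their tensor products by the vector $\iota$ of levels, and let $|\iota|$ be the sum of the levels. A group has at most $C2^{|\iota|}$ members. They are bounded by $2^{-|\iota|/2}$, and their supports have bounded overlap.

Round each coefficient towards zero to a multiple of $\epsilon'2^{|\iota|/2}$. The uniform error is at most
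$$C\sum_\iota\min(\epsilon',2^{-|\iota|/2})\le C\epsilon'\log^D(1/\epsilon').$$
Only $C\log^D(1/\epsilon')$ groups keep a nonzero coefficient, and each keeps at most $C\min(2^{|\iota|},2^{-|\iota|}\epsilon'^{-2})\le C/\epsilon'$ of them. The position and value of each take $C\log(1/\epsilon')$ bits. This proves the second entropy bound.

Now take $f$ and $F'$ from $\epsilon$-nets contained in the two sets. By (4), the brackets
$$f(T')\pm\Big\{\epsilon+\sum_jI_\epsilon g_j(T_j')\Big\}$$
cover $\mathcal G$. Each $T_j'$ has a bounded density, so the brackets have $L_2(P)$ width at most $C\epsilon$. The hypothesis is verified, and hence
$$\sup_{F'\in\mathcal F}\big|\hat\rho(F')^{1/2}-\|E\Phi(T')\|\big|=O_p(e_{1n}).$$

Work on the event (1). Under the null, (6) bounds the square root of the statistic by $C\delta^2+O_p(e_{1n})$, and $\delta^2=o(e_{1n})$ by (2). Under the alternative, the true $F$ is a candidate, so the square root is at least $\varepsilon_n-O_p(e_{1n})$. Both errors therefore tend to zero. $\square$

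### 6.4 Proof of Theorem 3

Condition on the first half of the sample, and assume (1).

**The partitions.** The error $e_j=F_j-\hat F_j$ is bounded by $\delta$ and has Hölder norm at most $2L$ in $b$. Taylor expansion on cubes of side $t$, with the equivalence of norms on polynomials, gives $|\nabla_be_j|\le C(\delta/t+t^{s-1})$. Taking $t=\delta^{1/s}$ yields $|\nabla_be_j|\le C/R$. Since $e_j$ is also Lipschitz in $a$, both $\hat F_j$ and $F_j$ vary by at most $C/k$ on each cell.

There are at most $k(k/R)^d$ products of an $a$-interval and a $b$-cube. On each, $\hat F_j$ varies by at most $CR/k$ and so meets at most $CR$ dyadic intervals. Hence there are at most $CN_k$ cells. The partitions are nested in $k$. Let $\Pi_k$ denote averaging over cells with respect to Lebesgue measure.

**The U-statistics.** Let $\nu_j(a,b)$ be $E(\Psi_j\mid A_j=a,B_j=b)$ multiplied by the density of $(A_j,B_j)$. It is a bounded function with values in a Hilbert space, and
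$$\mu_{jk}:=EV_{jk}=\|\Pi_k\nu_j\|_2^2.$$
The kernel of $V_{jk}$ has second moment at most $CN_k$. Its conditional mean given one observation is $\langle\Psi_j,\Pi_k\nu_j(A_j,B_j)\rangle$, which has second moment at most $C\mu_{jk}$. Thus
$$\operatorname{var}(V_{jk})\le C(\mu_{jk}/n+N_k/n^2).$$
Apply Chebyshev's inequality at deviation $\{(\mu_{jk}/n)^{1/2}+N_k^{1/2}/n\}\log n$ to the $O(\log n)$ pairs $(j,k)$. With probability tending to one,
$$|V_{jk}-\mu_{jk}|\le\mu_{jk}/2+2\delta_k^2\qquad\text{for all }j,k.\tag{19}$$

**Type I error.** Under the null, condition on $(\mathbf x,\mathbf z)$ if $T_j$ belongs to $\mathbf u$ or $\mathbf w$, and on $(\mathbf y,\mathbf z)$ otherwise. Then (5) gives $\|\nu_j\|_\infty\le C\delta$. On (19), no $V_{jk}$ exceeds $C_1\delta_k^2$ if $C_1$ is large. Moreover, $\hat\rho(\hat F)^{1/2}\le C\delta^2+O_p(n^{-1/2})$ by (6) and Proposition 1. This is $o_p(\varepsilon_n)$ by (2).

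**Type II error.** Let $f$ be the centered version of an element of the unit ball of $\mathcal H$. Let $\hat T^{(j)}$ be $\hat T$ with its $j$th coordinate replaced by $T_j$. Telescoping twice shows that
$$f(T)-f(\hat T)-\sum_j\{f(\hat T^{(j)})-f(\hat T)\}$$
is a sum of mixed second differences, one for each pair $i<j$. Each is at most the integral of $g_{ij}$ over the square of side $2\delta$ centered at $(T_i,T_j)$. By Condition 1, $T$ has a bounded density. So this remainder has mean absolute value at most $C\delta^2$.

Put $G_j(a,b)=f_j\{F_j(a\mid b)\}-f_j\{\hat F_j(a\mid b)\}$. Since $f$ is centered in $\mathbf u$ and in $\mathbf v$,
$$E\{f(\hat T^{(j)})-f(\hat T)\}=E\langle G_j(A_j,B_j),\Psi_j\rangle=\int\langle G_j,\nu_j\rangle.$$
Pointwise, we have
$$\|G_j\|\le I_\delta g_j(F_j),\qquad \|G_j-\Pi_kG_j\|\le I_{C/k}g_j(F_j)+I_{C/k}g_j(\hat F_j).$$
Both $F_j$ and $\hat F_j$ have slope at least $L^{-2}$ in $a$. So (4) gives $\|G_j\|_2\le C\delta$ and $\|G_j-\Pi_kG_j\|_2\le C/k$. Decompose
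$$G_j=\Pi_{k_0}G_j+\sum_{k>k_0}(\Pi_k-\Pi_{k/2})G_j+(G_j-\Pi_{k_1}G_j).$$
Applying the Cauchy–Schwarz inequality to each term and taking the supremum in (3), we get
$$\rho^{1/2}\le\|E\Phi(\hat T)\|+C\Big(\delta^2+k_1^{-1}+\sum_{j,k}k^{-1}\mu_{jk}^{1/2}\Big).\tag{20}$$

Suppose that (19) holds and the test accepts. Then $\mu_{jk}^{1/2}\le C\delta_k$ for all $j$ and $k$, and
$$\sum_k\frac{\delta_k}k\le C\delta^2+n^{-1/2}(\log n)\,R^{-(d-1)/4}\sum_kk^{(d-3)/4}.$$
For $d\le2$, the last term is $o(n^{-1/2})$, because $k_0$ grows polynomially in $n$. For $d\ge3$, note that $R^{-(d-1)}\le Cn^{2-(d+1)\gamma_2}(\log n)^d$. The last term is then at most
$$C(\log n)^{d+2}\,k_1^{-1}\,(k_1n^{-\gamma_2})^{(d+1)/4}.$$
This is $o(n^{-1/2})$ if $\gamma_2>1/2$, and $O(e_{2n})$ otherwise.

By (20), (2) and Proposition 1, acceptance therefore implies $\rho^{1/2}\le\varepsilon_n/2+O_p(e_{2n})$. When $\rho\ge\varepsilon_n^2$, this has probability tending to zero uniformly. $\square$

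### 6.5 Proofs of Theorems 5 and 6

When $p\ge q$, all the laws in Section 6.2 give $(\mathbf y,\mathbf z)$ the uniform distribution. Revealing that distribution does not affect the lower bound, and the two tests do not use it. This proves Theorem 5(1). For part (2), omit $\mathbf z$ and $\mathbf w$ throughout Sections 6.1–6.4. No step uses $r\ge1$.

For Theorem 6, apply Theorem 1 to the test that rejects when $\tilde\rho\ge n^{-2\kappa}/2$. Its two maximal errors sum to at least $1-o(1)$, and either error implies $|\tilde\rho-\rho|\ge n^{-2\kappa}/2$. This proves the displayed bound.

Finally, $\gamma_1<1/4$ is equivalent to $s<d/3$, and $\gamma_2<1/4$ is equivalent to $s(2d+10)<(d+1)(d-4)$. For $d\ge20$ the first inequality implies the second. We may then take $\gamma<\kappa<1/4$, so that $n^{-2\kappa}\gg n^{-1/2}$. $\square$

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

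Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association*, 89.

Bergsma, W. (2011). Nonparametric testing of conditional independence by means of the partial copula. arXiv:1101.4607.

Cai, Z., Li, R. and Zhang, Y. (2021). A distribution free conditional independence test with applications to causal discovery. arXiv:2105.07555.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Annals of Statistics*, 49.

Neykov, M., Wasserman, L., Kim, I. and Balakrishnan, S. (2023). Nearly minimax optimal Wasserstein conditional independence testing. arXiv:2308.08672.

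Petersen, L. and Hansen, N. R. (2021). Testing conditional independence via quantile regression based partial copulas. *Journal of Machine Learning Research*, 22.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23.

Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. *Acta Mathematica*, 91.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48.

Song, K. (2009). Testing conditional independence via Rosenblatt transforms. *Annals of Statistics*, 37.

Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *Advances in Neural Information Processing Systems*, 34.

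Song, X. and Yuan, J. (2026). A projection approach to nonparametric significance and conditional independence testing. arXiv:2602.15289.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
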